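# Learning Based Distributed Tracking on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from data has improved the bounds for many classical problems, usually under an assumption on how the data is generated. We determine how much of the improvement survives without the assumption for *Distributed Tracking* (DT). In this problem, items arrive at $k$ players, and a coordinator must detect the exact arrival of the $N$-th item with few messages. Let $L=\lceil\log(N/k)\rceil$. The deterministic worst-case cost is $\Theta(kL)$, and Wu, Gan and Zhang achieved $O(k\log\log N)$ for independent, identically distributed (i.i.d.) arrivals.

We show that learning helps on **every** stream. We give a deterministic algorithm that is always correct and, on any fixed stream, uses $O(kL/\log L)$ messages for all but a vanishing fraction of thresholds or starting times. This is optimal for every $k\ge2$. Without any tuning, the same algorithm is minimax optimal for a whole range of classes of stationary streams, from $\Theta(k\log L)$ for fluctuations of i.i.d. size to $\Theta(kL/\log L)$ for unrestricted ones. One formula gives the optimal cost of each class. For $k\le\operatorname{polylog}N$, the bound for arbitrary streams is optimal even among algorithms that may err.

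## 1 Introduction

Data-dependent algorithms gain their efficiency by finding a pattern in the input. Their guarantees are normally proved by assuming that a particular pattern is present. For Distributed Tracking, Wu, Gan and Zhang [15] assumed i.i.d. arrivals and reduced the dependence on the threshold exponentially. Their experiments also found real traces with unstable rates, on which their algorithms reverted to the classical one. This raises a basic question: which streams can be learned well enough to save communication, and how much can be saved?

**The DT problem setting.** There are $k\ge2$ players, each connected to a coordinator. A *stream* is a sequence $(x_t)_{t\in\mathbb Z}$, where $x_t\in[k]$ is the player that receives the item in *position* $t$. (A finite stream can be padded arbitrarily.) An instance starts after a position $t_0$ and has a threshold $N$. The coordinator must raise an alarm exactly at the *end position* $e=t_0+N$. The cost is the number of messages, each of $O(1)$ words. A broadcast costs $k$.

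As usual [11], there is no clock. A player acts only on receiving an item or a message, and sees only its own history. The coordinator acts only at the start or on receiving a message. Each exchange finishes before the next item arrives. An algorithm, possibly randomised, is *zero-error* if its alarm is always exact on every stream.

Logarithms are base 2. Reporting every item costs $O(k)$ when $N\le8k$, so we assume $N>8k$ and put $L=\lceil\log(N/k)\rceil\ge4$.

**The existing algorithms.** The CMY algorithm [5] spends $O(k)$ messages to shrink the remaining threshold by a constant factor. Its total of $O(kL)$ is optimal for deterministic algorithms in the worst case [3, 5]. The learning algorithms of [15] estimate the players' rates in a first round, and then distribute slack according to these estimates. Both approaches are zero-error.

**A running example.** Take two players. Suppose that the items are evenly interleaved in proportions $(0.6,0.4)$ for three quarters of the instance, and $(0.1,0.9)$ afterwards. Rates learned at the start are wrong near the end, and relying on them costs $\Theta(\log N)$ messages. An algorithm that learns afresh in each round recovers from the change and can finish with $O(\log\log N)$.

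To defeat that algorithm too, a stream must change its rates at distances $N/2,N/4,N/8,\dots$ from the end position. A stream can do this for a chosen end position. We prove that no stream can do it for more than a small fraction of end positions.

| Notation | Description |
|---|---|
| $N$, $k$, $e$ | threshold, number of players, end position |
| $R$ | remaining threshold |
| $\ell$ | the *level* $\lceil\log(R/k)\rceil$, initially $L$ |
| $g$ | the *stride*: the number of levels a round tries to skip |
| $p_i(I)$ | fraction of the items of interval $I$ that go to player $i$ |
| $W_\ell(e)$ | the window $(e-k2^\ell,\,e]$ |
| $a\wedge b$, $a^+$ | $\min(a,b)$, $\max(a,0)$ |

*Table 1: Notation.*

**Our contributions.**

- First, we give a deterministic algorithm, *CapSlk*, whose only inputs are $k$ and $N$ and which never uses more than $O(kL)$ messages. On every stream, it uses $O(kL/\log L)$ messages outside an $O(2^{-\Omega(\sqrt L)})$ fraction of thresholds or starting times (Theorem 4.1, Corollary 4.2). To our knowledge, this is the first $o(kL)$ zero-error bound that assumes nothing about the stream.
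- Second, we describe the regularity of a random stream by a *profile* $\gamma$, which bounds its fluctuations at each scale. On stationary streams, CapSlk has expected cost $O(k\Lambda(\gamma))$ for an explicit quantity $\Lambda(\gamma)$, without knowing $\gamma$ (Theorem 5.1).
- Moreover, we prove the matching zero-error lower bound $\Omega(k\Lambda(\gamma))$ for every $k$, $N$ and $\gamma$, even when the distribution is known (Theorem 6.1). In particular, $kL/\log L$ cannot be improved.
- Finally, we settle the random-threshold problem for algorithms that may err with probability $1/3$. For $N$ above a fixed power of $k$, its complexity is $\Theta(kL/\log(kL))$ (Theorem 6.4).

## 2 Related Work

The closest work is [15], which introduced learned rates into exact tracking. From it we take the idea of giving each player a predicted quota and handling the excess by the method of [5]. Our algorithm adds three things. It relearns in every round, it tunes how far it extrapolates, and it caps the learned rates so that a few exceptional players can be followed separately.

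Prediction models were used earlier for quantiles [4] and geometric monitoring [10]. Liu et al. [13] studied approximate non-monotone counting on random inputs. For approximate counting on worst-case streams, Huang et al. [11] gave a randomised protocol that is optimal at high accuracy, Cohen et al. [2] gave a simpler and robust one, and Filtser and Talmon [9] proved an $\Omega(k\log N/\log k)$ lower bound. Those problems require an estimate at all times, whereas DT requires one exact alarm. The large-$k$ upper bound in Theorem 6.4 is a direct use of the sampling round of [2].

Every bounded sequence has predictable averages at most positions and scales. This is the principle of *selective prediction*, due to Drucker [7] and developed by Qiao and Valiant [14]; see also [8]. In analysis it is called quantitative differentiation [1, 6]. Our Lemma 4.3 uses the same telescoping argument. Here, however, the statement is needed for $k$-dimensional rate vectors with no loss in $k$. It is false in the natural $\ell_1$ distance, and capping repairs it. Our tail bound follows the John–Nirenberg argument [12]. Our zero-error hard stream, like the hard sequence of [14], places a small random perturbation at each of many scales.

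## 3 A Self-Tuning Algorithm Framework

**The tracking primitive.** Each round is built from a variant of CMY, denoted $\mathrm{Run}(q,m,B,\Delta)$. Its parameters are integer quotas $q_i\ge0$, an integer $0\le m\le k$, and numbers $B\ge\Delta\ge2k$. Let $c_i$ count the items that player $i$ receives during the call. The player's *overflow* is $(c_i-q_i)^+$, and the player is *active* once this is positive.

The coordinator sends out the quotas. Each player announces itself on becoming active, and the call stops at the $(m+1)$-th announcement.

If $m\ge1$, the call meanwhile proceeds in stages. Let $S$ be the total overflow at the start of a stage. Every player that is or becomes active is given the slack $s=\lfloor (B-S)/2m\rfloor$. It sends a notification for every $s$ units of overflow gained in the stage. At the $m$-th notification, the coordinator polls the active players and updates $S$. The call stops if $S>B-\Delta$, and otherwise a new stage begins. On stopping, all counters are collected.

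**Lemma 3.1.** *Run uses $O(k+m\log(B/\Delta))$ messages, and the total overflow always stays below $B$. It stops only when more than $m$ players are active or the total overflow exceeds $B-\Delta$.*

Proofs not given in the text are in Appendix A.

> **Algorithm 1: CapSlk**
>
> **Input:** the threshold $N$ and the number of players $k$
>
> 1. Set $R\leftarrow N$ and $g\leftarrow1$.
> 2. If $R\le8k$, have every item reported, raise the alarm at the $R$-th report, and terminate.
> 3. Set $\ell\leftarrow\lceil\log(R/k)\rceil$.
> 4. **Observe.** Call $\mathrm{Run}(0,k,3R/4,R/4)$. Let $I$ be the interval of items that it covers, and let $R'=R-|I|$.
> 5. **Leap.** If $g\le\ell-5$, set
> $$\Delta=k2^{\ell-g-4},\quad u=R'-4\Delta,\quad \theta=\frac{2g}{k},\quad q_i=\big\lfloor (p_i(I)\wedge\theta)\,u\big\rfloor+\frac{\Delta}{k},$$
> and call $\mathrm{Run}\big(q,\lfloor k/g\rfloor,R'-\sum_iq_i,\Delta\big)$.
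> 6. The round *succeeds* if a leap was made and covered at least $u$ items. In that case set $g\leftarrow2g$. Otherwise it *fails*; set $g\leftarrow\max(1,g/2)$.
> 7. Subtract the items of this round from $R$ and go to Line 2.

**Theorem 3.2.** *CapSlk is zero-error. Each round costs $O(k)$ messages and lowers the level by at least one. A successful round with stride $g$ lowers it by at least $g$. Hence the cost is always $O(kL)$.*

**When a round succeeds.** For $\theta>0$, define the *capped distance* between rate vectors and the *capped discrepancy* of an interval $W$ by
$$d_\theta(p,p')=\sum_{i=1}^k|p_i\wedge\theta-p'_i\wedge\theta|,\qquad \omega_\theta(W)=\max_{I\subseteq W}\frac{|I|}{|W|}\,d_\theta\big(p(I),p(W)\big),$$
where $I$ ranges over nonempty subintervals. The distance $d_\theta$ satisfies the triangle inequality and is nondecreasing in $\theta$. For $\theta\ge1$ it is the $\ell_1$ distance. We write $\omega=\omega_1$, so $\omega_\theta\le\omega\le2$.

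For real $G\ge1$, call $W$ **$G$-flat** if $\omega_{2G/k}(W)\le2^{-2G-7}$. A $G$-flat interval is also $g$-flat for every $1\le g\le G$.

**Lemma 3.3.** *Let $1\le G\le\ell-5$. Suppose that $W_\ell(e)$ lies in a $G$-flat interval of at most $4k2^\ell$ positions. Then a round that starts at level $\ell$ with stride $g\le G$ succeeds.*

**Communication cost expression.** The rule in Line 6 competes with every slowly varying schedule of strides.

**Lemma 3.4.** *Let $G:\{0,\dots,L\}\to[1,\infty)$ satisfy $|G(\ell)-G(\ell-1)|\le1$. Call a round unlucky if it fails although $g\le G(\ell)$. If $F$ rounds are unlucky, then the number of rounds is*
$$O\Big(F+\log G(0)+\sum_{\ell=0}^L\frac1{G(\ell)}\Big).$$

All remaining bounds for CapSlk come from choosing $G$ and counting the windows that are not flat.

## 4 Tracking with No Assumption

**The challenges.** The rate vector of an arbitrary stream need not be predictable at any level. Let the players take turns, each receiving a run of $k$ consecutive items. In every window spanning between $4$ and $k$ runs, the two halves go to almost disjoint sets of players, so $\omega=\Omega(1)$. For $N=k^2$, this covers all but a constant number of levels, at every end position.

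The cause is that few players carry the traffic in such a window, and few players are cheap to follow. Fewer than $k/2g$ players can have a rate above $\theta=2g/k$, and following them through $g$ levels costs $O(k)$. This is why Lemma 3.3 needs to predict only the capped rates. We show that capped rates are predictable on every stream.

**Theorem 4.1.** *There are absolute constants $C,c>0$ with the following property. Fix any stream, integers $L\ge4$ and $1\le G\le\log L$, and any interval $J$ of at least $k2^{L-1}$ positions. For all but a fraction*
$$10\cdot2^{-cL/2^{6G}}$$
*of the positions $e\in J$, CapSlk uses at most $CkL/G$ messages on every instance that ends at $e$ and has $N\le k2^L$.*

Take $G=\lceil(\log L)/12\rceil$, and use Theorem 3.2 on the exceptional positions.

**Corollary 4.2.** *Fix any stream. Either fix $t_0$ and draw $N$ uniformly from $(k2^{L-1},k2^L]$, or fix $N$ and draw $t_0$ uniformly from $N$ consecutive positions. Then CapSlk uses*
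$$O\!\left(k\,\frac{\log(N/k)}{\log\log(N/k)}\right)$$
*messages, both in expectation and with probability $1-O(2^{-\Omega(\sqrt L)})$.*

Taking $G$ constant gives another consequence. For any fixed $\delta>0$, a stream can force $\delta kL$ messages on only an $O((N/k)^{-c_\delta})$ fraction of these thresholds, where $c_\delta>0$.

The proof of Theorem 4.1 rests on two questions:

- How many levels can fail to be flat, on average over $e$?
- How many positions $e$ can be much worse than the average?

**Counting the non-flat windows.** The average depends on neither $k$ nor the number of levels.

**Lemma 4.3.** *For each integer $G\ge1$ there is a number $1\le A_G=O(2^{5G})$ such that, for every stream, every integer $a\ge0$ and every interval $J$ with $|J|\ge k2^a$,*
$$\frac1{|J|}\sum_{e\in J}\#\{0\le\ell\le a:\ W_\ell(e)\text{ is not }G\text{-flat}\}\le A_G .$$

**Bounding the exceptional positions.** A *block* of level $\ell\ge0$ is an interval $(rk2^\ell,(r+1)k2^\ell]$ with $r\in\mathbb Z$. *Mark* it if $W_{\ell+2}(e')$ fails to be $G$-flat for every $e'$ in the next block of the same level. Let $M(e)$ be the number of marked blocks of level at most $L$ that contain $e$.

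**Lemma 4.4.** *If $|J|\ge k2^{L-1}$ and $y\ge0$, the fraction of $e\in J$ with $M(e)\ge y$ is at most $10\cdot2^{-y/(8A_G)}$.*

**Proving Theorem 4.1.** Use the constant schedule $G$ in Lemma 3.4. Suppose that $\ell\ge G+5$ and that the level-$\ell$ block containing $e$ is unmarked. Then $W_{\ell+2}(e')$ is $G$-flat for some $e'$ with $0<e'-e<2k2^\ell$. This window contains $W_\ell(e)$, so by Lemma 3.3 no unlucky round starts at level $\ell$.

At most one round starts at each level, so $F\le G+5+M(e)$. If $M(e)<L/G$, there are $O(G+L/G)=O(L/G)$ rounds. Apply Lemma 4.4 with $y=L/G$, and note that $GA_G=O(2^{6G})$. ∎

## 5 Tracking with Unknown Regularity

We next show that CapSlk becomes faster as the stream becomes more regular.

**Profiles.** A *profile* is a function $\gamma:\{0,\dots,L\}\to[0,\infty)$ with $\gamma(0)=0$ and $|\gamma(\ell)-\gamma(\ell-1)|\le1/2$. A random stream is *$\gamma$-regular* if, for every $\ell\le L$ and every interval $W$ of $k2^\ell$ positions,
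$$\mathbf E\,\omega(W)\le2^{3-\gamma(\ell)}.$$
Informally, the rates at level $\ell$ are stable to $\gamma(\ell)$ bits. No independence is required, and every stream is $0$-regular. A random stream is *stationary* if its law is invariant under shifts of the positions. Define
$$\Lambda(\gamma)=\min_{\lambda\in\{1,2,\dots\}}\Big\{2^\lambda+\sum_{\ell=0}^L\frac1{\lambda+\gamma(\ell)}\Big\}.$$

**Theorem 5.1.** *On a $\gamma$-regular stream, the expected cost of CapSlk is $O\big(k\sum_{\ell=0}^L1/(1+\gamma(\ell))\big)$. It is $O(k\Lambda(\gamma))$ if the stream is also stationary, or if $t_0$ is uniform over $N$ consecutive positions and independent of the stream.*

Together with Theorem 6.1, this gives Table 2.

| Stationary streams | $\gamma(\ell)$ | Optimal zero-error cost |
|---|---|---|
| fluctuations of i.i.d. size | $\ell/2$ | $\Theta(k\log L)$ |
| fluctuations with Hurst exponent $H\in[1/2,1)$ | $(1-H)\ell$ | $\Theta\big(\frac{k\log L}{1-H}\big)$, for $L\ge(1-H)^{-2}$ |
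| slowly stabilising rates, fixed $0<\alpha<1$ | $\ell^\alpha/2$ | $\Theta(kL^{1-\alpha})$ |
| unrestricted | $0$ | $\Theta(kL/\log L)$ |

*Table 2: Minimax expected costs, all attained by the same algorithm.*

**Independent and drifting arrivals.** The setting of [15] belongs to the first row, by the case $\eta=0$ of the next lemma.

**Lemma 5.2.** *Suppose that the items are independent, with laws $\mu_t$ satisfying $\|\mu_{t+1}-\mu_t\|_1\le\eta$. Then $\mathbf E\,\omega(W)\le6\cdot2^{-\ell/2}+\eta|W|$ whenever $|W|=k2^\ell$.*

With $\eta=1/N$, the rates may change by a constant over the instance. Such a stream is regular for $\gamma(\ell)=\min(\ell,L-\ell)/2$. The first part of Theorem 5.1 therefore still gives $O(k\log L)$ messages.

## 6 Lower Bounds

The lower bounds allow messages of any size. All parties may know $N$ and the law of the stream.

### 6.1 Tracking with Zero Error

**Theorem 6.1.** *For every $k\ge2$, $L\ge4$ and profile $\gamma$, there is a stationary $\gamma$-regular stream with the following property. For every $N\in(k2^{L-1},k2^L]$, every zero-error algorithm sends $\Omega(k\Lambda(\gamma))$ messages with probability at least $1/7$.*

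Take $\gamma=0$ and average over the stream. For every zero-error algorithm, and for either random choice in Corollary 4.2, some fixed stream then has expected cost $\Omega(kL/\log L)$. So Corollary 4.2 is optimal.

**Setting the scales.** Let $f(\lambda)=\sum_{\ell=0}^L1/(\lambda+\gamma(\ell))$, and fix the least integer $\lambda\ge1$ with $2^\lambda\ge f(\lambda)$. Put $\ell_1=L-1$. As long as $\ell_j\ge0$, put
$$d_j=\lceil\gamma(\ell_j)\rceil+\lambda+5,\qquad \ell_{j+1}=\ell_j-d_j,\qquad P_j=2^{\ell_j},\qquad a_j=2^{4-d_j}.$$
Let $\nu$ be the largest integer in $[0,2^\lambda]$ with $\ell_{\nu+1}\ge0$. For $j\le\nu$ we have
$$a_jP_j=16P_{j+1},\qquad a_j\le2^{-\gamma(\ell_j)-\lambda-1}. \tag{1}$$
In particular, $\sum_{j\le\nu}a_j\le1/2$.

**Lemma 6.2.** *$\nu+1=\Omega(\Lambda(\gamma))$.*

**Setting the stream.** For each $j\le\nu$, give each segment $[rP_j,(r+1)P_j]$ an independent uniform sign $\sigma_{j,r}$. On that segment, define the tent $Y_j(\tau)=\sigma_{j,r}\,a_j\operatorname{dist}(\tau,P_j\mathbb Z)$. Let
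$$Y(\tau)=\tau/2+\sum_{j\le\nu}Y_j(\tau).$$
The slope of $Y$ lies in $[0,1]$. Hence $z_\tau=\lfloor Y(\tau)\rfloor-\lfloor Y(\tau-1)\rfloor\in\{0,1\}$ for integer $\tau$.

Fill the positions $(k(\tau-1),k\tau]$ as follows. For each $i\le k/2$, the $(2i-1)$-th and $2i$-th items both go to player $2i-1$ if $z_\tau=1$, and both go to player $2i$ otherwise. Call these players *paired*; there are at least $2k/3$ of them. If $k$ is odd, the last item goes to player $k$.

Since $P_1$ is even, the law of this sequence is invariant under a shift by $kP_1$. Shifting it by an independent uniform offset in $\{0,\dots,kP_1-1\}$ makes it stationary.

**Lemma 6.3.** *This stream is $\gamma$-regular.*

**Proving Theorem 6.1.** Fix the algorithm's coins, so that it is deterministic and correct on every stream.

If $\nu=0$, every player receives an item. Every player must then communicate, since deleting an item of a player that never does would produce an early alarm. This gives $k=\Omega(k\Lambda(\gamma))$ messages. From now on, let $\nu\ge1$.

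For $t_0\le t<e$, let $r_i(t)$ be the number of further items that player $i$ would receive in silence after position $t$, if nobody contacted it. Then
$$\sum_i r_i(t)<e-t, \tag{2}$$
because otherwise some continuation would reach the threshold without any message.

Work in unshifted positions, so that $e$ is uniform modulo $kP_1$ and independent of the signs. Let $T_j$ be the largest multiple of $P_j$ with $kT_j<e$. Then
$$t_0<kT_1\le kT_2\le\dots\le kT_{\nu+1},\qquad e-kT_j\le kP_j .$$
Let $Z_j$ be the number of players that send or receive a message during $(kT_j,kT_{j+1}]$. These intervals are disjoint, so the cost is at least $\sum_{j\le\nu}Z_j$.

Fix $j$. With probability $1/2$, we have $T_{j+1}-T_j\in[P_j/4,3P_j/4)$. Condition on such an $e$, and on all signs except the sign $\sigma$ of the scale-$j$ segment starting at $T_j$. The execution up to $kT_j$ does not depend on $\sigma$. By (1), flipping $\sigma$ changes $Y(T_{j+1})$ by at least $a_jP_j/2=8P_{j+1}$. So it changes the number $c_i$ of items that each paired player receives during $(kT_j,kT_{j+1}]$ by at least $16P_{j+1}$.

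Suppose that a paired player $i$ has no communication in this interval under either sign. Under both signs, $r_i(kT_{j+1})=r_i(kT_j)-c_i\ge0$. The two values of $r_i(kT_{j+1})$ therefore sum to at least $16P_{j+1}$. By (2), the sum over all players and both signs is below $2kP_{j+1}$. Hence there are fewer than $k/8$ such players.

The two values of $Z_j$ thus sum to more than $2k/3-k/8>k/2$, and one of them exceeds $k/4$. It follows that $\Pr[Z_j>k/4]\ge1/4$.

The number of indices $j$ with $Z_j>k/4$ is at most $\nu$ and has mean at least $\nu/4$. So it is at least $\nu/8$ with probability at least $1/7$. Lemma 6.2 completes the proof. ∎

### 6.2 Tracking with Bounded Error

Inequality (2) uses zero error. A different hard stream, in which one random player falls behind at each scale, handles algorithms that may err.

**Theorem 6.4.** *Let $L\ge C\log k$ for a sufficiently large absolute constant $C$, and draw $N$ uniformly from $(k2^{L-1},k2^L]$. Among algorithms that are correct with probability at least $2/3$ on each instance, the optimal expected cost on the worst fixed stream is $\Theta(kL/\log(kL))$.*

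For $k\le L^{O(1)}$, this is the cost of the deterministic algorithm CapSlk. For larger $k$, it is attained by sampling, at the price of sometimes missing the alarm.

## 7 Conclusion

Learning reduces the cost of distributed tracking on every stream, provided that the threshold or the starting time is drawn independently of the stream. With no further assumption, the optimal saving is a factor $\Theta(\log\log(N/k))$. With more regular arrivals, the cost falls to $\Theta(k\Lambda(\gamma))$, which reaches the doubly logarithmic behaviour found in [15]. One deterministic algorithm attains all of these bounds and keeps the classical worst-case guarantee.

The optimality proved here is minimax within each regularity class, so an individual known distribution may be easier than its class. We have not optimised the constants or evaluated the algorithm experimentally.

## A Proofs of Lemmas and Theorems

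**Proof of Lemma 3.1.** The stopping conditions hold by definition. If $m=0$, the call stops with overflow $1<B$ after $O(k)$ messages.

Let $m\ge1$. A stage starts with $B-S\ge\Delta\ge2m$, so $s\ge1$. Before the last item of a stage, there are at most $m-1$ notifications and at most $m$ active players. The overflow gained in the whole stage is therefore at most
$$(m-1)s+m(s-1)+1<2ms\le B-S .$$
A stage that reaches $m$ notifications gains at least $ms\ge(B-S)/4$. So there are $O(1+\log(B/\Delta))$ stages, each costing $O(m)$. Quotas, announcements and the final collection cost $O(k)$. ∎

**Proof of Theorem 3.2.** In Line 4 we have $R/4>2k$, and the total overflow equals the number of items. By Lemma 3.1, the call costs $O(k)$ and $R/2<|I|<3R/4$. Thus $R/4<R'<R/2$, and the level drops.

In Line 5, $\Delta/k$ is an integer that is at least $2$. Also $4\Delta\le k2^{\ell-3}<R/4<R'$, so $u$ is a positive integer. Since $\sum_iq_i\le u+\Delta$, the budget $B=R'-\sum_iq_i$ satisfies $3\Delta\le B\le k2^\ell$. The call is therefore valid and costs $O(k+(k/g)(g+4))=O(k)$.

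This call covers fewer than $B+\sum_iq_i=R'$ items. Hence the $N$-th item always arrives in Line 2, where it is detected exactly. After a success, at most $4\Delta=k2^{\ell-g-2}$ items remain. ∎

**Proof of Lemma 3.3.** Let $W$ be the given interval, which is $g$-flat. Let $I'$ consist of the $u$ positions following $I$. Both $I$ and $I'$ lie in $W_\ell(e)\subseteq W$, and $u<|I|$. By the triangle inequality through $p(W)$,
$$D:=u\,d_\theta\big(p(I),p(I')\big)\le2|W|\,\omega_\theta(W)\le k2^{\ell-2g-4}=\frac{\Delta}{2^g}\le\frac{\Delta}{2g}.$$

Let $c_i=u\,p_i(I')$. If $c_i>q_i$, then by integrality $c_i>u(p_i(I)\wedge\theta)+\Delta/k$. Such a player either has $p_i(I')>\theta$ or contributes more than $\Delta/k$ to $D$. Each case holds for at most $k/2g$ players. So at most $\lfloor k/g\rfloor$ players have $c_i>q_i$.

Next,
$$q_i-c_i\le\Delta/k+u\big(p_i(I)\wedge\theta-p_i(I')\wedge\theta\big),$$
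so $\sum_i(q_i-c_i)^+\le\Delta+D$. Therefore
$$\sum_i(c_i-q_i)^+=u-\sum_iq_i+\sum_i(q_i-c_i)^+\le B-3\Delta+D\le B-\Delta .$$

The number of active players and the total overflow never decrease. Thus neither stopping condition of Lemma 3.1 holds during the first $u$ items of the leap. ∎

**Proof of Lemma 3.4.** Write $\Gamma=\sum_\ell1/G(\ell)$. A failure with $g=1$ is unlucky. Every other failure halves $g$, so there are no more of those than there are successes. It remains to count the successes.

Call a success *long* if $g>G(\ell)/4$, and *short* otherwise. Assign the levels $\ell,\ell-1,\dots,\ell-g+1$ to a long success. These levels are nonnegative because $g\le\ell-5$, and by Theorem 3.2 no level is assigned twice. On each of them the schedule is at most $G(\ell)+g<5g$. So each long success accounts for at least $1/5$ in $\Gamma$, and there are at most $5\Gamma$ long successes.

For the short successes, use the potential $\Phi=\big(\log\frac{G(\ell)}{2g}\big)^+$. Between rounds, update $g$ first and $\ell$ second.

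- A short success lowers $\Phi$ by $1$, and a long success does not raise it.
- A failure with $g>G(\ell)$ leaves $\Phi=0$.
- An unlucky round raises $\Phi$ by at most $1$.
- Passing from level $\ell$ to $\ell-1$ raises $\Phi$ by at most $\log(1+1/G(\ell))\le2/G(\ell)$.

The last estimate, applied in the upward direction, shows that initially $\Phi\le\log G(L)\le\log G(0)+2\Gamma$. Hence there are at most $F+\log G(0)+4\Gamma$ short successes. ∎

**Proof of Lemma 4.3.** Put $\theta=2G/k$, $\varepsilon=2^{-2G-7}$ and $h=2G+10$. We use Huber's convex function
$$\psi(y)=\int_0^y2(z\wedge\theta)\,dz,\qquad \Psi(p)=k\sum_i\psi(p_i).$$
Since $\psi(y)\le2\theta y$, every rate vector has $0\le\Psi(p)\le4G$. For $y,y'\ge0$,
$$\psi(y)-\psi(y')-\psi'(y')(y-y')=\int_{y'}^y2(z\wedge\theta-y'\wedge\theta)\,dz\ge(y\wedge\theta-y'\wedge\theta)^2 .$$
The inequality keeps only the part of the integral below $\theta$. By Cauchy–Schwarz,
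$$\beta(p,p'):=\Psi(p)-\Psi(p')-\langle\nabla\Psi(p'),p-p'\rangle\ge d_\theta(p,p')^2. \tag{3}$$

*A non-flat window has a large Jensen gap.* For $\ell\ge h$, cut $W=W_\ell(e)$ into $2^h$ equal cells. Averaging over the cells $X$, set
$$V_\ell(e)=\operatorname{avg}_X\Psi(p(X))-\Psi(p(W))=\operatorname{avg}_X\beta\big(p(X),p(W)\big).$$
Given $I\subseteq W$, let $\hat I$ be the union of the cells that meet $I$. The function $\beta$ is nonnegative and convex in its first argument, so (3) gives
$$d_\theta\big(p(\hat I),p(W)\big)^2\le V_\ell(e)\,|W|/|\hat I| .$$
Moreover,
$$\|p(I)-p(\hat I)\|_1\le\frac{2(|\hat I|-|I|)}{|\hat I|}\le\frac{2^{2-h}|W|}{|\hat I|}.$$
Add the two distance bounds and multiply by $|I|/|W|\le|\hat I|/|W|\le1$. This yields $\omega_\theta(W)\le\sqrt{V_\ell(e)}+\varepsilon/2$. So if $W$ is not $G$-flat, then $V_\ell(e)>\varepsilon^2/4$.

*The gaps telescope.* Let $\bar\Psi_\ell$ be the average of $\Psi(p(W_\ell(e)))$ over $e\in J$. Each cell of $W_\ell(e)$ is $W_{\ell-h}(e-b)$ for a fixed shift $0\le b<k2^\ell$. Shifting $J$ by $b$ changes the average by at most $4Gb/|J|$. Thus
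$$\operatorname{avg}_{e\in J}V_\ell(e)\le\bar\Psi_{\ell-h}-\bar\Psi_\ell+4G\,2^{\ell-a}.$$
The sum over $h\le\ell\le a$ is at most $4Gh+8G$. Counting all levels below $h$ as non-flat, we may take
$$A_G=h+16G(h+2)/\varepsilon^2=O(G^22^{4G})=O(2^{5G}).$$
∎

**Proof of Lemma 4.4.** Let $Q_0$ be a block of level $a$, and let $J'$ be the interval of $4|Q_0|$ positions that begins with $Q_0$. A marked block $Q\subseteq Q_0$ of level $\ell$ supplies $|Q|$ non-flat windows $W_{\ell+2}(e')$ with $e'\in J'$. Different blocks supply different windows. Lemma 4.3, applied with $a+2$, gives
$$\sum_{\text{marked }Q\subseteq Q_0}|Q|\le4A_G|Q_0|. \tag{4}$$

Now let $Q_0$ have level $L$. Summing over chains of marked blocks and applying (4) $r$ times gives
$$\sum_{e\in Q_0}\binom{M(e)}r=\sum_{Q_0\supseteq Q_1\supsetneq\dots\supsetneq Q_r}|Q_r|\le(4A_G)^r|Q_0| .$$
By the binomial theorem, the average of $(1+1/(8A_G))^{M(e)}$ over $Q_0$ is at most $\sum_{r\ge0}2^{-r}=2$.

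Since $1+z\ge2^z$ on $[0,1]$, Markov's inequality bounds the fraction of $Q_0$ with $M(e)\ge y$ by $2\cdot2^{-y/(8A_G)}$. Finally, the level-$L$ blocks that meet $J$ have total length at most $|J|+2k2^L\le5|J|$. ∎

**Proof of Theorem 5.1.** Fix an integer $\lambda\ge1$ and use the schedule $G(\ell)=1+(\lambda+\gamma(\ell))/10$. By Lemma 3.4, the number of rounds is
$$O\Big(F+\lambda+\sum_\ell\frac1{\lambda+\gamma(\ell)}\Big).$$
Since $\gamma(\ell)\le\ell/2$, only $O(\lambda)$ levels have $\ell<G(\ell)+5$. At any other level, Lemma 3.3 shows that an unlucky round requires $W_\ell(e)$ not to be $G(\ell)$-flat.

If $\gamma(\ell)\ge\lambda$, Markov's inequality bounds the probability of this event by
$$2^{3-\gamma(\ell)}\,2^{2G(\ell)+7}\le2^{12-3\gamma(\ell)/5}=O\Big(\frac1{\lambda+\gamma(\ell)}\Big).$$

It remains to handle the levels with $\gamma(\ell)<\lambda$. For the first claim, take $\lambda=1$. Each such level contributes more than $1/2$ to the stated sum, so all of them may be counted as unlucky.

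For the second claim, these levels have $G(\ell)\le G^*:=\lceil1+\lambda/5\rceil$. The expected number of levels whose window is not $G^*$-flat is at most $A_{G^*}=O(2^\lambda)$. For a random start, this follows from Lemma 4.3 with $a=L-1$, at the cost of one extra level. For a stationary stream, the expected number is the same for every $e$, so it follows by taking expectations in Lemma 4.3. Minimising over $\lambda$ gives the claim. ∎

**Proof of Lemma 5.2.** Let $X_{i,t}$ be the count of player $i$ among the first $t$ items of $W$, minus its mean. The mean rate vectors of two subintervals of $W$ differ by at most $\eta|W|$ in $\ell_1$. Hence
$$\omega(W)\le\eta|W|+\frac3{|W|}\sum_i\max_t|X_{i,t}| .$$
Doob's $L^2$ inequality gives $\mathbf E\max_t|X_{i,t}|\le2\big(\sum_{t\in W}\mu_{t,i}\big)^{1/2}$. By Cauchy–Schwarz, the sum of these bounds over $i$ is at most $2\sqrt{k|W|}$. ∎

**Proof of Lemma 6.2.** If $\lambda>1$, minimality gives $f(\lambda)\ge f(\lambda-1)/2>2^{\lambda-2}$. If $\lambda=1$, then $f(\lambda)\ge1$. In both cases,
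$$\Lambda(\gamma)\le2^\lambda+f(\lambda)\le\min\{2^{\lambda+1},\,5f(\lambda)\}.$$
This settles the case $\nu=2^\lambda$.

Otherwise $\ell_{\nu+2}<0$, and the ranges $(\ell_{j+1},\ell_j]$ with $j\le\nu+1$ cover $\{0,\dots,L-1\}$. For $\ell\ge0$ in the $j$-th range, the Lipschitz condition on $\gamma$ gives
$$\lambda+\gamma(\ell)\ge\max\{1,\ d_j/2-6\}\ge d_j/14 .$$
Each range thus contributes at most $14$ to $f(\lambda)$. So $f(\lambda)\le14(\nu+1)+1$. ∎

**Proof of Lemma 6.3.** Let $|W|=k2^\ell$. Since $\omega\le2$, we may assume $\gamma(\ell)>2$, and hence $\ell>4$.

As a function of the unshifted position $t$, each player's cumulative count is a sum of three parts: an affine function, the term $\xi\sum_jY_j(t/k)$ with $\xi\in\{0,\pm2\}$, and a rounding error of absolute value at most $4$. We bound the contribution of each part to
$$\omega(W)=\frac1{|W|}\max_{I\subseteq W}\sum_i\Big|\,|I|p_i(I)-\frac{|I|}{|W|}\cdot|W|p_i(W)\Big| .$$

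The affine parts cancel. Rounding contributes at most $16\cdot2^{-\ell}\le4\cdot2^{-\gamma(\ell)}$, using $\gamma(\ell)\le\ell/2$ and $\ell>4$.

Within $W$, every increment of $Y_j(t/k)$ has absolute value at most $a_j\min(2^\ell,P_j)$. So $Y_j$ contributes at most $4a_j\min(1,2^{\ell_j-\ell})$. It contributes nothing unless a multiple of $kP_j/2$ lies in the interior of $W$, which has probability at most $2^{\ell-\ell_j+1}$. By (1) and the Lipschitz condition, its expected contribution is at most
$$8a_j2^{-|\ell-\ell_j|}\le4\cdot2^{-\lambda}\,2^{-\gamma(\ell)}.$$
Summing over the $\nu\le2^\lambda$ scales and adding the rounding term gives $\mathbf E\,\omega(W)\le8\cdot2^{-\gamma(\ell)}$. ∎

**Proof of Theorem 6.4.**

*Upper bound.* If $k<L^3$, use Corollary 4.2. Otherwise, repeat the following round while $R>8k$, and then report every item. Each item is reported independently with probability $k/R$. At the $(k-\lceil k^{3/4}\rceil)$-th report, the coordinator collects all counters and updates $R$.

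A round costs $O(k)$. The number of reports among at most $R$ items has variance at most $k$. By Chebyshev's inequality, the new threshold lies in $[1,3k^{-1/4}R]$ except with probability $O(k^{-1/2})$. The algorithm gives up if it does not. There are $O(L/\log k)$ rounds, and the total error probability is $O(L/\sqrt k)=O(L^{-1/2})\le1/3$.

*The hard stream.* Let $K=10^4kL$. The *$0$-word* is $1,2,\dots,k$, of length $w_0=k$. A *$j$-word* is a header followed by a body of $K$ independent $(j-1)$-words.

In the header, the players in turn receive $h_j=100w_{j-1}$ consecutive items each. The exception is one uniformly random player $v$, which loses its last $b$ items, with $b$ independent and uniform in $\{0,\dots,h_j-1\}$.

The maximum length of a $j$-word is $w_j=(K+100k)w_{j-1}$. For $j\le L$ we have $kK^j\ge0.99w_j$. So a $j$-word has length at least $0.99w_j$, and at least $0.49w_j$ of its items avoid any given player.

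Let $\nu$ be the largest integer with $100w_\nu\le k2^{L-1}$. Then $\nu=\Theta(L/\log(kL))$. Starting from $t_0=0$, the stream is a concatenation of independent $\nu$-words. We show that, for each $1\le j\le\nu$, more than $k/10$ messages are sent during $(N-w_j,N-w_{j-1}]$ with probability at least $0.4$. These intervals are disjoint, so the expected cost is $\Omega(k\nu)$. Averaging then gives a fixed stream with this expected cost.

*Final words.* Fix $j$ and write $w=w_{j-1}$. Call a $j$-word that begins just after position $T$ *final* if $0.02w_j<N-T\le0.99w_j$. This depends only on $N$ and the stream before the word. A final word contains position $N$, so it is unique. Its header ends before $N-w$, because $kh_j+w\le0.02w_j$.

In any $\nu$-word, at least $0.96w_jK^{\nu-j}\ge0.95w_\nu$ positions are values of $N$ that have a final $j$-word. Complete $\nu$-words cover at least a $0.98$ fraction of the range of $N$. Hence a final $j$-word exists with probability at least $0.9$.

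Condition on $N$, on the algorithm's coins, on which word is final, and on all random choices except that word's pair $(v,b)$. This pair is still uniform. Call the stream with $b=0$ the *reference* stream. In the actual execution, let $\tau$ be the first position after $T$ at which $v$ sends or receives a message, or the alarm is raised.

*Contact at the last moment is unlikely.* We claim that $\Pr[N-w<\tau\le N]\le0.05$. Fix $v$. Until $\tau$, the other parties behave as if $v$ received no items after $T$, and this behaviour does not depend on $b$. There are two cases.

1. The item at $\tau$ belongs to another player. Then it is one fixed item of the reference stream. If it lies beyond the header, its actual position is a constant minus $b$. So at most $w$ values of $b$ put it in $(N-w,N]$.
2. The item at $\tau$ belongs to $v$. Then it is the $r$-th item of $v$ after $T$, for some $r$ that does not depend on $b$. If $\tau\in(N-w,N]$, this item lies in the body of the final word, and it is the $(r+b)$-th item of $v$ after $T$ in the reference stream. Also $\tau$ equals $T+r$ plus the number of other players' items since $T$. Suppose that this case occurs for two values $b<b'$. Then fewer than $w$ items of other players separate the two reference items. The stretch between them contains at most two complete $(j-1)$-words, so $b'-b<4w$.

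In total, at most $5w$ of the $100w$ values of $b$ qualify. This proves the claim.

*Earlier contact is expensive.* If the algorithm is correct, then $\tau\le N$. If also $\tau\notin(N-w,N]$, then $v$ communicates at $\tau\le N-w$.

Rank the players by their first message after $T$, sent or received, in the reference execution. Players with no such message come last, in a fixed order. The ranking does not depend on $(v,b)$, so the rank of $v$ is at most $k/10$ with probability at most $0.1$.

At corresponding points of the two streams, $v$ has no more items in the actual stream than in the reference stream, so it does not speak earlier. The two executions therefore exchange the same messages until the first reference message that involves $v$. Consequently, every player ranked before $v$ has communicated after $T$ by the time $v$ does.

So more than $k/10$ messages are sent during $(T,N-w]\subseteq(N-w_j,N-w_{j-1}]$ with probability at least
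$$0.9-\tfrac13-0.05-0.1>0.4 .$$
∎
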